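# Momentum Can Harvest Correlated Noise: A Sharp Threshold at Filter Exponent 3/2

Claude

*Autonomous unpublished manuscript*

## Abstract

On a quadratic objective, gradient errors with summable correlations produce a noise floor that stays bounded as momentum tends to one. We ask whether this remains true without convexity. For errors generated by the linear filter $(j+1)^{-a}$, $a>1$, we determine the worst-case noise floor of ordinary momentum up to constants depending only on $a$. The result covers every momentum $\beta<1$ and every effective stepsize $\alpha\le 1/L$. The floor is bounded uniformly in momentum if and only if $a\ge 3/2$. For $1<a<3/2$ it diverges like $(1-\beta)^{a-3/2}\log^{1-2a}(1/(1-\beta))$. The lower bound is a smooth objective that uses negative curvature to forecast the noise and then draws energy from it. An entropy inequality shows that no objective can cause this divergence when the innovations are Gaussian with a well-conditioned covariance.

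## 1 Introduction

At a fixed effective stepsize, stochastic gradient descent with momentum (SGDM) is generally regarded as no more sensitive to noise than SGD. Analyses of small steps (Yuan et al., 2016) and of martingale errors (Liu et al., 2020) support this view. So do exact calculations on quadratics, where a bounded spectral density controls the error at every momentum.

Anonymous (2027) studies nonconvex SGDM under causal noise using a martingale–coboundary decomposition (Gordin, 1969). That analysis requires $\alpha\le(1-\beta)/(8L)$ and covers polynomial filters with exponent $a>3/2$. The same paper shows that the decomposition fails for $1<a\le3/2$, but attaches no optimization meaning to this failure. Indeed, the correlations are summable and the long-run variance is finite for every $a>1$. Can the optimizer itself detect the exponent $3/2$?

It can, but only through nonconvexity and large momentum acting together.

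**Contributions. Main result: the noise floor at every momentum.** Theorem 2.1 gives matching upper and lower bounds for all $a>1$, $\alpha\le1/L$ and $\beta<1$, including the logarithmic factor. For $a<3/2$, the floor of SGDM exceeds that of SGD by an unbounded factor as $\beta\uparrow1$, although the filter, noise variance and effective stepsize are fixed. This holds for Gaussian or bounded innovations, with probability arbitrarily close to one (Theorem 2.2).

**Extension 1: causal noise via a forecast bound.** Theorem 3.1 bounds stationarity for general causal errors by how well they can be predicted far ahead. It needs neither a coboundary nor a momentum-dependent stepsize cap.

**Extension 2: Gaussian noise via an entropy bound.** For well-conditioned Gaussian innovations, Theorem 4.1 restores a momentum-uniform floor for every $a>1$.

**Related mechanisms.** Heavy ball can cycle on nonquadratic objectives without noise (Goujaud et al., 2025). Theorem 3.1 excludes such cycles in our stepsize range, so our effect is driven by the noise. It exploits the fast departure of momentum methods from saddles (Wang et al., 2020).

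The design follows the idea of a Maxwell demon with a blank memory (Bennett, 1982; Mandal & Jarzynski, 2012). Information engines in colored noise (Saha et al., 2023) and second laws for active engines (Datta et al., 2022) are physical counterparts of Theorems 2.2 and 4.1. Here the controller must be a single lower-bounded smooth objective, and the noise must pay for all of its damping. We borrow from Drori & Shamir (2020) the use of high dimension to concentrate a noisy trajectory. Table 1 lists the closest optimization guarantees.

**Table 1:** Closest guarantees.

| Result | Algorithm / noise | Relevant conclusion |
|---|---|---|
| Liu et al. (2020) | SGDM, $L\alpha\lesssim1-\beta$; martingale | Nonconvex floor $O(L\alpha\sigma^2)$ |
| Koloskova et al. (2023) | SGD; linearly correlated | Nonconvex upper bounds, no momentum |
| Chandak et al. (2026) | Stochastic approximation; long memory | Upper bounds under strong monotonicity |
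| Anonymous (2027), Theorem 4.2 | SGDM, $L\alpha\le(1-\beta)/8$; $a>3/2$ | $T^{-1/2}$ stationarity at fixed momentum |
| Theorem 2.1 | SGDM, $L\alpha\le1$; $a>1$ | Two-sided nonconvex floor at every momentum |

## 2 Setting and the noise floor at every momentum

The objective $F:\mathbb R^d\to\mathbb R$ has an $L$-Lipschitz gradient. The starting point $x_1$ is deterministic, with $F(x_1)-\inf F\le\Delta$. SGDM is the recursion

$$m_t=\beta m_{t-1}+(1-\beta)\{\nabla F(x_t)+\xi_t\},\qquad x_{t+1}=x_t-\alpha m_t,\qquad m_0=0,\tag{1}$$

where $0\le\beta<1$ and $0<\alpha\le1/L$ throughout. Write $\|Z\|_2=(\mathbb E\|Z\|^2)^{1/2}$ and

$$A_T=\frac1T\sum_{t=1}^T\|\nabla F(x_t)\|^2,\qquad h=\sqrt{L\alpha(1-\beta)},\qquad Q=\frac{L\alpha}{h}=\sqrt{\frac{L\alpha}{1-\beta}}.$$

Our main noise model is

$$\xi_t=\sum_{j\ge0}(j+1)^{-a}\varepsilon_{t-j},\qquad a>1,\tag{2}$$

where the innovations $\varepsilon_t\in\mathbb R^d$ are centered and iid, with $\mathbb E\|\varepsilon_t\|^2=\sigma^2>0$. Define the worst-case noise floor by

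$$\mathcal N(\alpha,\beta)=\sup_{\Delta<\infty}\ \limsup_{T\to\infty}\ \sup\ \mathbb EA_T.$$

The inner supremum ranges over dimensions, objectives, starting points and innovation laws with the given $L,\Delta,\sigma$. Thus $\mathcal N$ is the smallest constant term in any dimension-free guarantee whose dependence on $\Delta$ vanishes as $T\to\infty$.

**Theorem 2.1 (Worst-case noise floor).** *Let $a>1$ and put*

$$\mathcal R=\frac{(L\alpha)^2\,h^{2a-3}}{\log^{2a-1}(e/h)}\,\sigma^2.$$

*There are constants $0<c_a\le C_a$, depending only on $a$, such that for all $0<\alpha\le1/L$ and $0\le\beta<1$,*

$$\boxed{c_a\,(L\alpha\sigma^2+\mathcal R)\le\mathcal N(\alpha,\beta)\le C_a\,(L\alpha\sigma^2+\mathcal R).}\tag{3}$$

*In particular, $\sup_{\beta<1}\mathcal N(\alpha,\beta)<\infty$ if and only if $a\ge3/2$.*

For $1<a<3/2$ and fixed $\alpha$, letting $\beta\uparrow1$ gives

$$\mathcal N(\alpha,\beta)\asymp\frac{(L\alpha)^{a+1/2}\,\sigma^2}{(1-\beta)^{3/2-a}\,\log^{2a-1}(1/(1-\beta))}.$$

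In the same range of $a$, the floor keeps the SGD order whenever $1-\beta\ge(L\alpha)^{(2a-1)/(3-2a)}$. Over quadratic objectives, it has order $L\alpha\sigma^2$ for every $a>1$ and every $\beta$ (Appendix A.3).

The optimization threshold therefore agrees with the coboundary threshold except at the endpoint. At $a=3/2$ no stationary adapted $L^2$ decomposition exists, yet the floor is bounded.

The next result shows that the divergence does not come from rare events.

**Theorem 2.2 (Harvesting lower bound).** *Let $a>1$. There are $c'_a,C'_a>0$ with the following property. If $\mathcal R\ge C'_aL\alpha\sigma^2$, then there is a finite $\Delta$ such that, for all large $T$ and every $\delta\in(0,1)$, some finite-dimensional instance with noise (2) satisfies*

$$\Pr\{A_T\ge c'_a\mathcal R\}\ge1-\delta.$$

*The nonzero coordinates of $\varepsilon_t$ can be taken to be rescaled iid copies of any centered scalar variable of unit variance.*

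**Why the exponent is 3/2.** We outline the mechanism here and prove it in Appendix B. When $Q$ is large, nearby trajectories separate at a saddle by a factor of about $e^h$ per step. After $n\asymp h^{-1}\log(e/h)$ steps, a small noise-induced displacement can determine the direction of a large momentum. That direction is a forecast of the noise $n$ steps ahead. The predictable part of the noise at this lag has size $\pi_n\asymp\sigma n^{1/2-a}$.

A momentum of size $\mu$ aligned with the forecast gains energy at a rate proportional to $\mu\pi_n$. Damping removes energy at a rate proportional to $\mu^2$, so $\mu\asymp\pi_n$ can be sustained. Oscillation at curvature $L$ converts this momentum into gradients of size $Q\mu$. The resulting floor is $Q^2\pi_n^2\asymp\mathcal R$, in which $h^{-2}$ competes with $h^{2a-1}$.

## 3 General causal noise: a forecast-based bound

Let $\xi_t$ be a centered, square-integrable, stationary function of iid innovations $(\varepsilon_s)_{s\le t}$. Put $\mathcal F_t=\sigma(\varepsilon_s:s\le t)$. Following Wu (2005), obtain $\xi_k^*$ by resampling $\varepsilon_0$, and define

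$$\delta_2(k)=\|\xi_k-\xi_k^*\|_2,\qquad\Theta=\sum_{k\ge0}\delta_2(k),\qquad\pi_n=\|\mathbb E(\xi_n\mid\mathcal F_0)\|_2.$$

**Theorem 3.1 (Forecast bound).** *Suppose $\Theta<\infty$ and let $\lambda=\min\{h,L\alpha\}$. For all integers $T,n\ge1$,*

$$\mathbb EA_T\le(2+8Q^2)\Big(\frac{\Delta}{\alpha T}+\pi_n^2\Big)+12L\alpha\,\Theta\sum_{k=0}^{n-1}\delta_2(k)e^{2\lambda k}.\tag{4}$$

The last term charges recent innovations for the largest effect they can have had on the trajectory. Older innovations are charged only through the forecast $\pi_n$. For martingale differences, $\pi_1=0$ and the floor is uniform in $\beta$.

For the filter (2), fixed $\beta$ and $\alpha\asymp T^{-1/2}$, the choice of $n$ in Appendix A.3 gives $\mathbb EA_T=O(T^{-1/2})$. By Markov's inequality, the fixed-confidence rate of Anonymous (2027) for these filters extends to every $a>1$, using only second moments.

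## 4 Gaussian noise: an entropy bound

The objective in Theorem 2.2 discards each used forecast into noise-free coordinates. The next result shows that, for Gaussian innovations, some imbalance between coordinates is necessary.

For $\kappa\ge1$, define $\mathcal N_\kappa$ in the same way as $\mathcal N$, but allow only Gaussian innovations whose covariance is positive definite with condition number at most $\kappa$.

**Theorem 4.1 (Well-conditioned Gaussian bound).** *For every $a>1$, $0<\alpha\le1/L$ and $0\le\beta<1$,*

$$\mathcal N_\kappa(\alpha,\beta)\le C_a\,\kappa\,L\alpha\sigma^2.$$

Whatever the objective, one SGDM step multiplies phase-space volume by $\beta^d$. In the long run, the state can therefore absorb at most $d\log(1/\beta)$ nats of information about the noise per step. Appendix C turns this budget into a bound on the correlation between the noise and the momentum.

## 5 Discussion

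The long-run variance of the errors does not control the noise floor of nonconvex SGDM uniformly in momentum. The additional quantity that matters is their predictability over the time needed to leave a saddle. For polynomial filters, this produces a threshold at exactly $3/2$.

These are worst-case statements. In the lower bound, the dimension grows with the horizon and the innovation covariance is singular. The initial gap depends on $\alpha$ and $\beta$, although not on $T$. We do not determine the optimal dependence on $\kappa$ in Theorem 4.1, or the floor in a fixed dimension for general innovation laws.

## References

Anonymous. Nagaev bounds for nonconvex momentum: Finite moments and temporal dependence. Submitted to *ICLR*, 2027.

C. H. Bennett. The thermodynamics of computation—a review. *International Journal of Theoretical Physics*, 21:905–940, 1982.

S. Chandak, A. K. Yadav, A. Özgür, and N. Bambos. Heavy-tailed and long-range dependent noise in stochastic approximation: A finite-time analysis. arXiv:2603.19648, 2026.

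A. Datta, P. Pietzonka, and A. C. Barato. Second law for active heat engines. *Physical Review X*, 12:031034, 2022.

Y. Drori and O. Shamir. The complexity of finding stationary points with stochastic gradient descent. *ICML*, 2020.

M. I. Gordin. The central limit theorem for stationary processes. *Doklady Akademii Nauk SSSR*, 188:739–741, 1969.

B. Goujaud, A. Taylor, and A. Dieuleveut. Provable non-accelerations of the heavy-ball method. *Mathematical Programming*, 2025.

A. Koloskova, R. McKenna, Z. Charles, K. Rush, and B. McMahan. Gradient descent with linearly correlated noise: Theory and applications to differential privacy. *NeurIPS*, 2023.

Y. Liu, Y. Gao, and W. Yin. An improved analysis of stochastic gradient descent with momentum. *NeurIPS*, 2020.

D. Mandal and C. Jarzynski. Work and information processing in a solvable model of Maxwell's demon. *PNAS*, 109:11641–11645, 2012.

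T. K. Saha, J. Ehrich, M. Gavrilov, S. Still, D. A. Sivak, and J. Bechhoefer. Information engine in a nonequilibrium bath. *Physical Review Letters*, 131:057101, 2023.

J.-K. Wang, C.-H. Lin, and J. Abernethy. Escaping saddle points faster with stochastic momentum. *ICLR*, 2020.

W. B. Wu. Nonlinear system theory: Another look at dependence. *PNAS*, 102:14150–14154, 2005.

K. Yuan, B. Ying, and A. H. Sayed. On the influence of momentum acceleration on online learning. *JMLR*, 17(192):1–66, 2016.

S. K. Zavriev and F. V. Kostyuk. Heavy-ball method in nonconvex optimization problems. *Computational Mathematics and Modeling*, 4:336–341, 1993.

## A Upper bounds: energy balance and coupling

By rescaling, all proofs take $L=1$, and $\sigma=1$ in model (2). Write $o=1-\beta$ and $G_t=\nabla F(x_t)$. Then $h^2=\alpha o$ and $Q^2=\alpha/o$. With $x_0=x_1$, the recursion (1) becomes

$$x_{t+1}-(1+\beta)x_t+\beta x_{t-1}=-h^2(G_t+\xi_t).\tag{5}$$

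### A.1 Reduction to two correlations

Since $G_t+\xi_t=m_t+(\beta/o)(m_t-m_{t-1})$, we have

$$\langle G_t+\xi_t,m_t\rangle=\|m_t\|^2+\frac{\beta}{2o}\big(\|m_t\|^2-\|m_{t-1}\|^2+\|m_t-m_{t-1}\|^2\big).\tag{6}$$

This is the usual heavy-ball energy balance; compare Zavriev & Kostyuk (1993).

**Lemma A.1.** *Put $M=T^{-1}\sum_{t\le T}\mathbb E\|m_t\|^2$. Suppose $\pi,S\ge0$ satisfy*

$$\frac1T\Big|\sum_{t\le T}\mathbb E\langle\xi_t,m_t\rangle\Big|\le\pi\sqrt M+oS,\qquad\frac1T\Big|\sum_{t\le T}\mathbb E\langle\xi_t,G_t\rangle\Big|\le\pi\sqrt{\mathbb EA_T}+2\alpha S.$$

*Then $\mathbb EA_T\le(2+8Q^2)\{\Delta/(\alpha T)+\pi^2\}+12\alpha S$.*

*Proof.* Let $D=\Delta/(\alpha T)$ and $J=\beta\,\mathbb E\|m_T\|^2/(2oT)$. Smoothness gives

$$\langle G_t,m_t\rangle\le\frac{F(x_t)-F(x_{t+1})}{\alpha}+\frac\alpha2\|m_t\|^2.\tag{7}$$

Sum (6), apply (7), and use $\alpha\le1$:

$$\frac M2+J\le D+\frac1T\sum_{t\le T}\mathbb E\langle\xi_t,m_t\rangle.\tag{8}$$

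Since $\pi\sqrt M\le M/4+\pi^2$, it follows that $M+J\le4(D+\pi^2+oS)$.

Summation by parts gives

$$\sum_{t\le T}\langle G_t,G_t+\xi_t\rangle=\sum_{t\le T}\langle G_t,m_t\rangle+\frac\beta o\sum_{t\le T}\langle G_t-G_{t+1},m_t\rangle+\frac\beta o\langle G_{T+1},m_T\rangle.$$

Bound the first sum by (7) and the second using $\|G_t-G_{t+1}\|\le\alpha\|m_t\|$. Because $\|G_{T+1}\|^2\le2\{F(x_{T+1})-\inf F\}$, the last term is at most

$$\frac{F(x_{T+1})-\inf F}{\alpha}+\frac{\alpha\beta^2}{2o^2}\|m_T\|^2.$$

As $\alpha/2+\alpha\beta/o\le Q^2$, we obtain

$$\mathbb EA_T\le D+Q^2(M+J)+\pi\sqrt{\mathbb EA_T}+2\alpha S.$$

Finish with $\pi\sqrt{\mathbb EA_T}\le(\pi^2+\mathbb EA_T)/2$ and $Q^2o=\alpha$. □

### A.2 Proof of Theorem 3.1

Resample $\varepsilon_s$ and mark the resulting run by a star. Differences of iterates and momenta at nonpositive times are taken to be zero. Put

$$B_j=\sum_{i=0}^j\{\|x_{s+i}-x^*_{s+i}\|_2+\delta_2(i)\}.$$

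From (1),

$$\|m_{s+j}-m^*_{s+j}\|_2\le oB_j,\qquad\|x_{s+j+1}-x^*_{s+j+1}\|_2\le\min\Big\{\alpha B_j,\ h^2\sum_{i=0}^jB_i\Big\}.$$

We claim that $B_j\le\Theta(1+2\lambda)^j$. This holds for $j=0$ because $x_s=x_s^*$. If it holds through $j$, the minimum above is at most $2\lambda\Theta(1+2\lambda)^j$: use its first entry when $\lambda=\alpha$ and its second when $\lambda=h$. Hence

$$B_{j+1}\le\Theta+\sum_{i=0}^j2\lambda\Theta(1+2\lambda)^i=\Theta(1+2\lambda)^{j+1}.$$

Let $\mathcal P_s=\mathbb E(\cdot\mid\mathcal F_s)-\mathbb E(\cdot\mid\mathcal F_{s-1})$. This is an orthogonal projection, and conditional Jensen gives $\|\mathcal P_sZ\|_2\le\|Z-Z^*\|_2$. Expand

$$\xi_t=\mathbb E(\xi_t\mid\mathcal F_{t-n})+\sum_{k=0}^{n-1}\mathcal P_{t-k}\xi_t.$$

With $S=\Theta\sum_{k<n}\delta_2(k)e^{2\lambda k}$, termwise Cauchy–Schwarz yields

$$|\mathbb E\langle\xi_t,m_t\rangle|\le\pi_n\|m_t\|_2+oS,\qquad|\mathbb E\langle\xi_t,G_t\rangle|\le\pi_n\|G_t\|_2+2\lambda S.$$

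Lemma A.1 now proves (4). □

### A.3 Polynomial filters and proof of Theorem 2.1

For model (2), let

$$\gamma_k=\mathbb E\langle\xi_0,\xi_k\rangle=\sum_{j\ge1}j^{-a}(j+k)^{-a},\qquad\psi_k=\gamma_{k-1}-\gamma_k.$$

Then $\sum_{k\ge0}\gamma_k\le\zeta(a)^2$, where $\zeta$ is the Riemann zeta function. The mean value theorem gives

$$a(k+1)^{-a-1}\le\psi_k\le a\zeta(a)k^{-a-1},\qquad k\ge1.\tag{9}$$

If $X$ has the Gamma$(a,1)$ law, then $(j+1)^{-a}=\mathbb Ee^{-jX}$. The transfer function of the filter therefore has real part $\mathbb E\operatorname{Re}(1-e^{-X+i\omega})^{-1}\ge1/2$. Its modulus is at most $\zeta(a)$. Consequently, for every $T$,

$$\tfrac14I\preceq\mathsf C:=(\gamma_{|t-s|})_{s,t\le T}\preceq\zeta(a)^2I.\tag{10}$$

**Upper bound.** Here $\delta_2(k)=\sqrt2(k+1)^{-a}$ and $\pi_n^2\le n^{1-2a}$. Choose

$$n=\Big\lceil\frac{a-1}{2\lambda}\log\frac e\lambda\Big\rceil.$$

In the sum in (4), terms with $k\le1/\lambda$ have $e^{2\lambda k}\le e^2$. The remaining terms have $e^{2\lambda k}\le(e/\lambda)^{a-1}$, and their coefficients sum to at most $C_a\lambda^{a-1}$. Thus the last term of (4) is at most $C_a\alpha$.

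If $\lambda=h$, then $Q\ge1$ and $Q^2\pi_n^2\le C_a\mathcal R$. If $\lambda=\alpha$, then $Q\le1$ and $\pi_n^2\le C_a\alpha^{2a-1}\le C_a\alpha$. This proves the upper bound in (3).

**Quadratics.** On $lx^2/2$ with $0<l\le1$, unit-variance iid noise gives the limiting gradient variance

$$\frac{\alpha l(1+\beta)}{2(1+\beta)-\alpha lo}\in[\alpha l/2,\ \alpha l];$$

see Anonymous (2027, Eq. (41)). By (10), filtering the noise multiplies this variance by a factor in $[1/4,\zeta(a)^2]$. Summing over Hessian eigendirections shows that the floor over quadratics lies between $\alpha/8$ and $\zeta(a)^2\alpha$.

**Lower bound.** The quadratic gives $\mathcal N\ge\alpha/8$. This suffices unless $\mathcal R\ge C'_a\alpha$. In that case, Theorem 2.2 with $\delta=1/2$ gives $\mathcal N\ge c_a'\mathcal R/2$. □

## B An objective that harvests the noise

We first design a time-varying quadratic that gains energy from scalar noise. We then replace time by a coordinate of a fixed objective. The harvested energy will keep that objective bounded below.

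### B.1 Parameters and one cycle

We use four constants, chosen in this order and depending only on $a$: a small $\epsilon\le1/3$, a large integer $K\ge2$, a small $\theta\le1$, and a large $z_0$. Generic constants $C$ may depend on $a$ but not on these choices. Constants $C_K$ may also depend on $K$. The notation $O(1)$ means bounded in $T$ with all other parameters fixed.

Put

$$\nu=\epsilon h,\qquad n=\Big\lceil\frac2\nu\log\frac eh\Big\rceil,\qquad z=\frac{n^{1-2a}}o,\qquad R=\theta zn^{a-1},\qquad R_0=\frac R{n\nu}.$$

Then $\alpha z\asymp_a\mathcal R$. It therefore suffices to obtain $A_T\gtrsim_a\alpha z$ when $z\ge z_0$.

We have $h^2\le o\le1/(nz)$, $R\le h^{-2}$ and $2\log(e/h)\le n\nu\le3\log(e/h)$. Thus $h\to0$ and $n,R_0\to\infty$ uniformly as $z\to\infty$. For large $z_0$,

$$on\le\tfrac12,\qquad onR^2=\theta^2z\ge1,\qquad e\le R_0\le R/2,\qquad\log R_0\le n\nu,\qquad Knh^a\le1.\tag{11}$$

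Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,1/3]$ and $1$ on $[2/3,\infty)$. For real $u$, define

$$r(u)=R_0^{\chi(u/n)}+(R-R_0)\chi(u/n-1),$$

$$\phi(u)=r(u)\big(\cos\vartheta(u),\ \sin\vartheta(u)\big),\qquad\vartheta(u)=\tfrac\pi2\chi(u/n-2).$$

The curve $\phi$ equals $(1,0)$ for $u\le n/3$, equals $(R,0)$ on $[5n/3,7n/3]$, and equals $(0,R)$ for $u\ge8n/3$. Its length $r$ is nondecreasing.

Let $\omega(u)=\min\{\nu,R/(nr(u))\}$, so that $\omega\ge1/n\ge o$. Then

$$|r^{(j)}|+\|\phi^{(j)}\|\le C\omega^jr,\qquad1\le j\le4.\tag{12}$$

Indeed, on $[0,n]$ we have $\omega=\nu$ and $|(\log r)^{(j)}|\le Cn^{-j}\log R_0\le C\nu^j$. On $[n,3n]$ we have $\omega r=R/n$, and the derivatives are at most $CRn^{-j}$. In particular, $r$ and $\omega$ change by bounded factors on unit intervals.

Define a force and a symmetric $2\times2$ matrix by

$$f(u)=-\frac{\phi(u+1)-(1+\beta)\phi(u)+\beta\phi(u-1)}{h^2},\qquad H=\frac{f\phi^\top+\phi f^\top}{r^2}-\frac{\langle f,\phi\rangle\phi\phi^\top}{r^4}.$$

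Since $H\phi=f$, the curve $\phi$ solves

$$Y(u+1)-(1+\beta)Y(u)+\beta Y(u-1)=-h^2H(u)Y(u).\tag{13}$$

The numerator of $f$ is a second difference plus $o$ times a first difference. Hence (12) and $o\le\omega$ give

$$\|H^{(j)}\|\le Ch^{-2}\omega^{2+j},\qquad j=0,1,2.\tag{14}$$

The matrix $H$ vanishes outside $[n/4,11n/4]$. For $u\le2n$, only its first diagonal entry can be nonzero.

We will use the following elementary estimate twice.

**Growth estimate.** *Suppose a solution of a recursion of the form (13) has $Y(j)=0$, and $h^2\|H\|\le C/l^2$ for the next $l$ steps. Then its increments during those steps are at most $e^C\|Y(j+1)\|$.*

To see this, note that the position is at most $l$ times the largest earlier increment. That largest increment therefore grows by a factor of at most $1+C/l$ per step.

Put $N=(K+3)n$. For integers $-Kn\le j\le3n$, let $\Gamma_j$ solve (13) for $u>j$, with $\Gamma_j(j)=0$ and $\Gamma_j(j+1)=(1,0)$.

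**Lemma B.1 (Response within a cycle).** *We can write $\Gamma_j=Z_j\phi+E_j$ with $0\le Z_j\le N$. For $j\le u\le3n$,*

$$\|E_j(u)\|\le CN,\qquad\|\Gamma_j(u+1)-\Gamma_j(u)\|\le CKR.$$

*At the end of the cycle,*

$$n^{-1}\|E_j(3n)\|+\|E_j(3n+1)-E_j(3n)\|\le Cr(j)/R.\tag{15}$$

*Moreover, $Z_j\ge n/2$ for $-2n<j\le-n$.*

*Proof.* First let $j<2n$. Through time $2n+1$ the recursion is scalar, and $r$ is a positive solution. The Wronskian $\Gamma_j(u+1)r(u)-\Gamma_j(u)r(u+1)$ is multiplied by $\beta$ at each step. Therefore

$$\Gamma_j(u)=\phi(u)\sum_{i=j}^{u-1}\frac{r(j)\beta^{i-j}}{r(i)r(i+1)},\qquad j\le u\le2n+1.$$

Let $Z_j$ be this sum at $u=2n$. Each summand lies in $[0,1]$, so $0\le Z_j\le N$. If $j\le-n$, the first $n$ summands are at least $\beta^n\ge1/2$.

For $u\le2n$, monotonicity of $r$ gives $\|E_j(u)\|\le2n-u$. For $u<2n$, the increment of $\Gamma_j$ is at most $N\sup|r'|+1\le CKR$.

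Next, $E_j(2n)=0$ and $\|E_j(2n+1)\|\le r(j)/R$. On $[2n,3n]$, (14) gives $h^2\|H\|\le C/n^2$. The growth estimate applied to $E_j$ proves (15). Together with $\|\phi'\|\le CR/n$, it also proves the remaining bounds.

For $j\ge2n$, take $Z_j=0$ and apply the growth estimate directly, noting that $r(j)=R$. □

### B.2 Repeated cycles and the harvested energy

Use coordinates indexed by $0,1,2,\dots$. Call coordinate $0$ the *sensor* and coordinate $k\ge1$ the $k$th *register*. Write $y^{[k]}=(y^0,y^k)$.

Cycle $k$ consists of the times $(k-1)N<t\le kN$. Its local time is $u=t-(k-1)N-Kn\in(-Kn,3n]$. During this cycle, let $H_t$ act as $H(u)$ on $y^{[k]}$ and as zero on all other coordinates.

Let $\xi_t$ be scalar noise (2), and let $e_0$ be the sensor direction. Consider

$$y_{t+1}-(1+\beta)y_t+\beta y_{t-1}=-h^2(H_ty_t+\xi_te_0),\qquad y_0=y_1=0.\tag{16}$$

Then $y_t=-h^2\sum_{1\le s<t}Y(t,s)\xi_s$, where the deterministic response $Y$ has $Y(s,s)=0$ and $Y(s+1,s)=e_0$.

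In the cycle containing $s$, the active pair of $Y(\cdot,s)$ is $\Gamma_j$, where $j$ is the local time of $s$. Each later cycle starts with an unused register. If the sensor enters that cycle with position $\mathsf x$ and increment $\mathsf v$, the active pair is $\mathsf x\phi+\mathsf v\Gamma_{-Kn}$.

The curve $\phi$ ends at rest with zero sensor component. By (15), $|\mathsf x|/n+|\mathsf v|\le C$ on entry to the first later cycle. Since $r(-Kn)=1$, each subsequent cycle multiplies this quantity by at most $C/R\le1/2$.

Consequently, if $t$ lies in cycle $k$ and $s\le t$ lies in cycle $k-i$, then

$$Y^{[k]}(t,s)=Z\phi(u)+E,\qquad|Z|+\|E\|\le CN2^{-i},\tag{17}$$

with $Z=Z_j\ge0$ when $i=0$. The increments of this pair are at most $CKR2^{-i}$. Register $k$ leaves the cycle with increment at most $C2^{-i}$, which is then multiplied by $\beta$ at every step.

We now apply (10) and sum over $s$.

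- The active pair of $y_t$ has squared $L^2$ norm at most $C_Kh^4n^3r(u)^2$.
- Its increment has squared $L^2$ norm at most $C_Kh^4nR^2$.
- The increments of all earlier registers together contribute at most $C_Kh^4n/(1-\beta^n)$. By (11), this is at most $2C_Kh^4/o\le2C_Kh^4nR^2$.

Hence there is $C_0\ge1$, depending only on $a$ and $K$, such that

$$\|y_t^{[k]}\|_2\le\varsigma\,r(u),\qquad\|y_{t+1}-y_t\|_2\le b,\qquad\text{where }\ \varsigma=C_0h^2n^{3/2},\quad b=\frac{\varsigma R}n.\tag{18}$$

Put $\mu=b/\alpha$. By (11),

$$\mu^2=C_0^2\theta^2oz\ge o.\tag{19}$$

**Lemma B.2 (Harvested energy).** *Let $m_t^0=-(y^0_{t+1}-y^0_t)/\alpha$. For a suitable $K$, there is $c_2>0$, independent of $\theta$, such that for large $z_0$,*

$$\sum_{t\le T}\mathbb E(\xi_tm_t^0)\ge\frac{c_2}{\theta}\mu^2T-O(1).$$

*Proof.* The left side equals

$$o\sum_{s\le T}\sum_{t=s}^T\{Y^0(t+1,s)-Y^0(t,s)\}\gamma_{t-s}.$$

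The response $Y^0$ is bounded by (17), and $\gamma$ is summable. Summation by parts therefore rewrites this as

$$o\sum_{s\le T}w_s+O(1),\qquad w_s=\sum_{t>s}Y^0(t,s)\psi_{t-s}.$$

Split $w_s$ into four parts, using (17) at lags $t-s>1/h$.

1. At lags $t-s\le1/h$, the growth estimate gives $|Y^0(t,s)|\le C(t-s)$. By (9), these terms contribute at least $-C$.

2. At longer lags, take all the $E$ terms, together with the $Z\phi$ terms of later cycles at local times $u\le0$. Each has size at most $CN$. They contribute at least $-CNh^a\ge-C$.

3. The $Z\phi$ terms of later cycles at local times $u>0$ have lag at least $Kn$. There are $3n$ such times per cycle. They contribute at least $-CnNR(Kn)^{-a-1}\ge-CK^{-a}Rn^{1-a}$.

4. The $Z\phi$ terms in the cycle of $s$ are nonnegative. Suppose $s$ has local time in $(-2n,-n]$, so that $Z\ge n/2$. At least $n/2$ integer times $u\in[5n/3,7n/3]$ have $\phi(u)=(R,0)$ and lag between $2n$ and $5n$. They contribute at least $c_1Rn^{1-a}$, where $c_1=a6^{-a-1}/4$.

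Summing over the $N$ values of $s$ in one cycle gives

$$\sum_sw_s\ge(c_1-CK^{1-a})Rn^{2-a}-CN.$$

Choose $K$ so that $CK^{1-a}\le c_1/2$. Since $Rn^{2-a}=\theta zn$, the sum is at least $c_1\theta zn/4$ when $z_0$ is large. By (19), the claim holds with $c_2=c_1/\{4(K+3)C_0^2\}$. □

### B.3 Replacing time by a coordinate

Regard each scalar random variable $y_t^k$ and $\xi_t$ as a vector in the Hilbert space $\mathcal H=L^2(\Omega)$. Then (16) is a deterministic trajectory in $\ell^2(\mathcal H)$, and the norms in (18) are Hilbert norms. We add one real coordinate $q$, called the *clock*.

**The clock trajectory.** Set $q_0=0$ and $q_{t+1}=q_t+v_t$, where $v_t=b\,\Pi(\nu t)$ and

$$\Pi(s)=\{1-\chi(s-1)\}\beta^{s/(2\nu)}\sin s+\chi(s-1)(2+\sin s).$$

Thus $v_0=0$ and $0<v_t\le3b$ for $t\ge1$. Since $o\le\min\{\nu,1/2\}$, the first two derivatives of $\Pi$ on $[0,\infty)$ are bounded by absolute constants. On $[1,\infty)$, $\Pi$ is bounded below by a positive absolute constant.

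To follow this trajectory under (5), the clock needs the partial derivative $p_t=-(v_t-\beta v_{t-1})/h^2$. For $t\ge1$,

$$|p_t|\le Cb/h,\qquad|p_{t+1}-p_t|\le C\epsilon^2v_t.\tag{20}$$

The first bound follows from Taylor's theorem, as does the second when $\nu t>1$. When $\nu t\le1$, use the identity $v_{t+1}+\beta v_{t-1}=2\sqrt\beta\cos(\nu)v_t$ and the bound $0\le1+\beta-2\sqrt\beta\cos\nu\le o^2+\nu^2$.

For $t\ge2/\nu$ we have $v_t\ge b$ and

$$q_t=\text{const}+b\Big\{2t-\frac{\cos(\nu(t-1/2))}{2\sin(\nu/2)}\Big\}.$$

The right side is an increasing function of real $t$. Let $\tau:\mathbb R\to\mathbb R$ be its inverse. Then $|\tau'|\le C/b$ and $|\tau''|\le C\nu/b^2$. Also, $\tau(q_t)=t$ for $t\ge n$, while $\tau(q_t)\le n$ at earlier times.

**The objective.** With $u_k=\tau(q)-(k-1)N-Kn$, define

$$U(q,y)=\sum_{k\ge1}\frac12\big\langle y^{[k]},H(u_k)y^{[k]}\big\rangle\Big\{1-\chi\Big(\frac{\|y^{[k]}\|^2}{3\varsigma^2r(u_k)^2}\Big)\Big\}.$$

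The summands have disjoint supports in $q$, and each is supported where $\|y^{[k]}\|\le2\varsigma r$. By (12) and (14), a derivative of order $i$ in $u_k$ and $j$ in $y$, with $i+j\le2$, has norm at most

$$Ch^{-2}\omega^{2+i}(\varsigma r)^{2-j}.$$

Combine this with $\omega\varsigma r\le b$, $\omega\le\epsilon h$ and the bounds on $\tau$ to obtain

$$|U|\le Cb^2/h^2,\qquad\|\nabla U\|\le Cb/h,\qquad\|\nabla^2U\|\le C\epsilon^2.\tag{21}$$

These estimates remain valid with any Hilbert space in place of $\mathcal H$. By (18), the cutoff is inactive along the trajectory, so $\nabla_yU(q_t,y_t)=H_ty_t$.

Define $V:\mathbb R\to\mathbb R$ by $V(0)=0$ and

$$V'(q_t)=p_t-\partial_qU(q_t,y_t),\qquad t\ge1.$$

Interpolate $V'$ linearly between these points and keep it constant on $(-\infty,0]$. That constant is $p_1<0$.

If $\partial_qU$ is nonzero at time $t$ or $t+1$, then $t\ge n$, and hence $\|y_{t+1}-y_t\|\le b\le v_t$. It follows from (20) and (21) that $V'$ is $C\epsilon^2$-Lipschitz.

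Choose $\epsilon$ small enough that

$$F(q,y)=V(q)+U(q,y)$$

has a $1$-Lipschitz gradient. By construction, $x_t=(q_t,y_t)$ solves (5) for this objective, with errors $(0,\xi_te_0)$ and zero initial momentum.

**The objective is bounded below.** Along this trajectory, $\|m_t\|\le4\mu$, $\|G_t\|\le Cb/h$ and $\|\xi_t\|^2=\zeta(2a)\le2$. Using $ob^2/h^2=\alpha\mu^2$ and (19),

$$o^{-1}\|m_t-m_{t-1}\|^2=o\|G_t+\xi_t-m_{t-1}\|^2\le C\mu^2.$$

Smoothness gives $F(x_{t+1})-F(x_t)\ge-\alpha\langle G_t,m_t\rangle-\alpha^2\|m_t\|^2/2$. Sum this inequality and use (6). For an absolute constant $C_*$,

$$F(x_{T+1})-F(x_1)\ge\alpha\Big\{\sum_{t\le T}\mathbb E(\xi_tm_t^0)-C_*\mu^2T\Big\}-O(1).$$

Take $\theta=\min\{1,c_2/C_*\}$. Lemma B.2 then shows that $F(x_t)$ is bounded below.

Since $U$, $V'$ and $v_t$ are bounded and $q_t\to\infty$, the function $V$ is bounded below on $[0,\infty)$. It is nonnegative on $(-\infty,0]$. Finally $F(x_1)=0$, so

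$$\Delta=-\inf V+Cb^2/h^2<\infty$$

bounds the initial gap.

**The gradients stay large.** For large $t$, $v_t=b(2+\sin\nu t)$. Since $|e^{i\nu}-\beta|\ge\sin\nu$,

$$\liminf_{T\to\infty}\frac1T\sum_{t\le T}\|G_t\|^2\ge\lim_{T\to\infty}\frac1T\sum_{t\le T}p_t^2\ge\frac{b^2\sin^2\nu}{2h^4}\ge\frac{\epsilon^2C_0^2\theta^2}{4}\,\alpha z.\tag{22}$$

### B.4 Finite dimension and proof of Theorem 2.2

Fix a large $T$ and discard the registers $k>T$, together with their terms in $U$. This does not change the first $T$ steps. Keep the same function $V$, and replace $\mathcal H$ by $\mathbb R^\ell$.

By (21), the resulting objective on $\mathbb R^{1+(T+1)\ell}$ is $1$-smooth and has initial gap at most the same $\Delta$. In the sensor block, use $\ell^{-1/2}$ times a vector of $\ell$ independent copies of the scalar noise. Put no noise in the other coordinates. This is model (2) with $\sigma=1$.

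The objective depends on $y$ only through inner products of its blocks. By induction in (5), each block of each iterate is a linear combination of $\xi_1,\dots,\xi_T$. The coefficients and the clock are continuous functions of the Gram matrix $(\langle\xi_s,\xi_t\rangle)_{s,t\le T}$, and these functions do not depend on the Hilbert space. The same is therefore true of $A_T$.

As $\ell\to\infty$, the law of large numbers shows that this Gram matrix converges in probability to $(\gamma_{|t-s|})$, which is its value in $\mathcal H$. Hence $A_T$ converges in probability to its value on the trajectory of Appendix B.3. By (22), for all large $T$ and then all large $\ell$,

$$\Pr\Big\{A_T\ge\frac{\epsilon^2C_0^2\theta^2}{8}\,\alpha z\Big\}\ge1-\delta.$$

Since $\alpha z\asymp_a\mathcal R$, the theorem follows. □

## C Gaussian noise and the entropy bound

If $o>\alpha/2$, then $h\ge\alpha/\sqrt2$ and $\mathcal R\le\alpha^2/h\le\sqrt2\,\alpha$. Theorem 2.1 already gives the claim in this case. We therefore assume $o\le\alpha/2$, so that $\beta\ge1/2$ and $Q^2\ge2$.

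Let $\Sigma$ be the innovation covariance. Since $\operatorname{tr}\Sigma=1$, we have $d\|\Sigma\|\le\kappa$ and $d\lambda_{\min}(\Sigma)\ge1/\kappa$. Define

$$B=\max\big\{1,\ h^{-4}\|x_T-x_1\|_2^2,\ h^{-4}\|x_{T+1}-x_1\|_2^2\big\},\qquad I_T=\log\frac1\beta+\frac{4+\log(\kappa B)}T.$$

**Lemma C.1 (Information bound).** *Let $T\ge3$, and let each $u_t\in\mathbb R^d$ be a square-integrable function of $(x_t,x_{t+1})$. Then $W=\sum_{t\le T}\mathbb E\langle\xi_t,u_t\rangle$ satisfies*

$$W^2\le8\zeta(a)^4\kappa\,TI_T\sum_{t\le T}\mathbb E\|u_t\|^2.$$

*Proof.* The vector $\xi=(\xi_1,\dots,\xi_T)$ is Gaussian with covariance $\mathsf C\otimes\Sigma$. Put $\eta=(\mathsf C^{-1}\otimes I)\xi$. Each $\eta_s$ is uncorrelated with $(\xi_t)_{t\ne s}$ and hence independent of it. Thus $\mathbb E\langle\eta_s,u_t\rangle=0$ for $s>t$, and

$$W=\sum_{s\le T}\mathbb E\langle\eta_s,\bar u_s\rangle,\qquad\bar u_s=\sum_{t=s}^T\gamma_{t-s}u_t.$$

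Young's convolution inequality gives $\sum_s\|\bar u_s\|^2\le\zeta(a)^4\sum_t\|u_t\|^2$. Note that $\bar u_s$ is a function of $x_s,\dots,x_{T+1}$.

For real $c$, perturb the noise to

$$\tilde\xi_s=\xi_s-c\Sigma\bar u_s+\mathbf 1_{\{s\le2\}}X_s,$$

where $X_1,X_2$ are $N(0,\Sigma)$ vectors, independent of each other and of $\xi$. We bound the differential entropy $\mathsf H(\tilde\xi)$ from both sides.

*Upper bound.* The relative entropy of $\tilde\xi$ with respect to $\xi$ is nonnegative. Expanding the Gaussian log-density and using $\mathsf C^{-1}\preceq4I$ gives

$$\mathsf H(\tilde\xi)-\mathsf H(\xi)\le-cW+2c^2\zeta(a)^4\|\Sigma\|\sum_t\mathbb E\|u_t\|^2+4d.\tag{23}$$

*Lower bound.* By (5), the map $\xi\mapsto h^{-2}(x_2,\dots,x_{T+1})$ is triangular with diagonal blocks $-I$. It therefore preserves volume.

Reading (5) backwards, for $s\ge3$ we have

$$\tilde\xi_s=-\beta h^{-2}x_{s-1}+\text{a function of }(x_s,\dots,x_{T+1}).$$

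Hence the map from $h^{-2}(x_2,\dots,x_{T+1})$ to $(\tilde\xi_3,\dots,\tilde\xi_T,h^{-2}x_T,h^{-2}x_{T+1})$ is a triangular bijection that multiplies volume by $\beta^{(T-2)d}$. Both volume statements follow from Fubini's theorem and need no differentiability.

Subadditivity of entropy and the Gaussian maximum-entropy bound for the last two blocks now give

$$\mathsf H(\tilde\xi_3,\dots,\tilde\xi_T)\ge\mathsf H(\xi)-Td\log(1/\beta)-d\log(2\pi eB/d).$$

Given these variables, the conditional entropy of $(\tilde\xi_1,\tilde\xi_2)$ is at least $\mathsf H(X_1,X_2)\ge d\log\{2\pi e/(\kappa d)\}$. Therefore

$$\mathsf H(\tilde\xi)-\mathsf H(\xi)\ge-Td\log(1/\beta)-d\log(\kappa B).\tag{24}$$

Combining (23) and (24) shows that, for every real $c$,

$$cW\le2c^2\zeta(a)^4\|\Sigma\|\sum_t\mathbb E\|u_t\|^2+TdI_T.$$

Optimize over $c$ and use $d\|\Sigma\|\le\kappa$. □

**Proof of Theorem 4.1.** By (8) and Young's inequality, $M\le4\{\Delta/(\alpha T)+\gamma_0\}$. Also $B\le1+\alpha^2h^{-4}T^2M$. Thus $I_T\to\log(1/\beta)\le2o$, uniformly over dimensions, objectives and covariances with the given $\Delta$ and $\kappa$.

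Apply Lemma C.1 with $u_t=m_t=(x_t-x_{t+1})/\alpha$ and with $u_t=G_t$. The hypotheses of Lemma A.1 then hold with $S=0$ and $\pi^2=8\zeta(a)^4\kappa I_T$. Since $2+8Q^2\le9\alpha/o$, we conclude that

$$\mathcal N_\kappa(\alpha,\beta)\le144\,\zeta(a)^4\,\kappa\,\alpha.\qquad\square$$
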